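# MINIMAL AMPLIFICATION OF STRATEGIC REPORTS VIA VARIANCE-BUDGETED SPECIALIST SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A cap limits what a strategic report does to the current estimate, but a loss ledger carries the report into every later one. We ask how much a learner that selects among specialists must amplify manipulation of their forecasts. The *gain* of a policy is the largest total change in its predictions per unit of total change in its inputs. For squared loss, horizon $T$, and any fixed number of specialists, we prove that the least gain compatible with regret $R$ is $\Theta(\sqrt{T/R})$. For $K$ specialists it lies between $\Omega(\sqrt{T\ln K/R})$ and $O(\ln K\sqrt{T/R})$. Validation delay restricts the attainable regret but enters neither bound. Constant-rate Hedge has gain $\Omega(T/R)$. The upper bound is attained by a new selector, VB-Hedge, which uses the loss saved by averaging disagreeing specialists to pay for lower learning rates. Thus the linear dependence on strategic mass enjoyed by capped evidence cannot survive no-regret selection: expected mass $E\gtrsim R$ forces absolute error $\Omega(\sqrt{TE})$, even though an attacked specialist has error below $E$. VB-Hedge matches this amount of displacement up to logarithmic factors without knowing $E$.

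## 1 INTRODUCTION

A manipulated report acts twice. It moves the forecast of each specialist that reads it. When the outcome is validated, it also changes the loss recorded for those specialists, and hence their weight in rounds that the attacker never touches.

The reputation mechanism FARR-SC (Anonymous, 2027) controls the first effect. If strategic reports retain mass $\varepsilon_t$ after capping, a fixed-anchor aggregate moves by at most $\varepsilon_t$, and cumulative absolute error depends on the attack as $\Theta(\sum_t\varepsilon_t)$. The mechanism then combines its specialists with Hedge, whose regret is analyzed separately. Its authors note that a guarantee for the whole policy would have to account for ledger memory. We ask whether this cost belongs to Hedge or to learning itself: *can any policy that competes with the best specialist keep the total effect of an attack proportional to its total mass?*

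No such policy exists. When feedback is slightly more accurate than an audit, a few small edits erase the statistical evidence of its advantage. A low-regret learner must then disregard the feedback almost everywhere, although almost all of it is intact. This forces gain of order $\sqrt{T/R}$. With many specialists, an argument based on Grothendieck's inequality adds a factor $\sqrt{\ln K}$.

Hedge is far from this limit, because a small ledger error keeps moving its predictions for as long as two tied specialists disagree. Under squared loss, however, the average of tied, disagreeing specialists beats both of them. VB-Hedge (Variance-Budgeted Hedge) spends that surplus on becoming less sensitive. For fixed $K$ and delay, it has constant regret with gain $O(\sqrt T)$, or regret $\sqrt T$ with gain $O(T^{1/4})$.

## 2 PROBLEM FORMULATION

A *trace* $x=(z_t,y_t)_{t\le T}$ consists of forecasts $z_t=(z_{m,t})_{m\le K}\in[0,1]^K$, with $K\ge2$, and outcomes $y_t\in[0,1]$. A *policy with delay* $d\ge0$ outputs $\hat z_t\in[0,1]$ as a measurable function of $z_1,\dots,z_t$ and $y_1,\dots,y_{t-d-1}$. It has *regret at most* $R$ if, for every trace and every $m$,

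$$\sum_t\big[(\hat z_t-y_t)^2-(z_{m,t}-y_t)^2\big]\le R.$$

The distance between two traces is $\|x-x'\|=\sum_t(\|z_t-z_t'\|_\infty+|y_t-y_t'|)$. The *displacement* of a policy at budget $E$ and its *gain* are

$$D(E)=\sup_{\|x-x'\|\le E}\sum_t|\hat z_t(x)-\hat z_t(x')|,\qquad G=\sup_{E>0}\frac{D(E)}{E}.$$

Replacing a randomized policy by its mean increases neither expected regret nor expected displacement. We therefore consider deterministic policies.

The budget corresponds to strategic mass as follows. Suppose each specialist averages a fixed $[0,1]$-valued function over the post-cap evidence distribution. Lemma 1 of Anonymous (2027) shows that strategic mass $\varepsilon_t$ moves this distribution by at most $\varepsilon_t$ in total variation. Clean and attacked traces are then within distance $\sum_t\varepsilon_t$, so the attack adds at most $D(\sum_t\varepsilon_t)$ to cumulative absolute error. The terms $|y_t-y_t'|$ also allow corrupted validation. Our lower bounds do not use them.

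Throughout, $C$ denotes a universal constant whose value may change.

## 3 VB-HEDGE

The selector takes a regret target $R\ge16\ln K$. We first describe it for $d=0$. Appendix B gives a finite implementation.

**Rate ladder.** All levels share the ledger $L_{m,t}=\sum_{s<t}(z_{m,s}-y_s)^2$. For $j\ge0$, define the Hedge distribution

$$p_{j,t}(m)\propto e^{-\eta_jL_{m,t}},\qquad \eta_j=2^{-j}\,\frac{2\ln K}{R}.$$

**Tail mixtures.** Level $n$ mixes rate $\eta_n$ with all slower rates:

$$P_{n,t}=\frac1{S_n}\sum_{j\ge n}(S_j-S_{j+1})\,p_{j,t},\qquad S_n=\frac{1}{2^{n}(n+1)^{2}}.$$

Let $\mu_{n,t}$ and $v_{n,t}$ be the mean and variance of $z_{m,t}$ under $m\sim P_{n,t}$. Because of the tail, disagreement seen by a slow level is also seen by the faster levels.

**Variance budgets.** Level $n$ has budget $B_n$ and usage $U_{n,t}$:

$$B_n=8R\,2^n(n+1)^3,\qquad U_{n,t}=\frac1{B_n}\sum_{s<t}v_{n,s}.$$

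Every level is charged in every round, whether or not it is in use. Usage therefore does not depend on earlier choices of level, and a perturbation cannot compound through those choices.

**Averaged threshold.** For $\tau\in[1,2]$, let $J_t(\tau)=\min\{n:U_{n,t}<\tau\}$. The prediction is

$$\hat z_t=\int_1^2\mu_{J_t(\tau),t}\,d\tau .$$

This is a convex combination of the current forecasts, with weights determined by past rounds.

**Delayed validation.** For delay $d$, run one copy with target $R/(d+1)$ on each residue class of rounds modulo $d+1$, following Weinberger & Ordentlich (2002).

## 4 THEORY

We state the frontier first and then its consequences for strategic mass. Proofs are in Appendix A.

**Theorem 1 (Regret–gain frontier).** *Let $16(d+1)\ln K\le R\le T/1024$. Every policy with regret at most $R$ satisfies*

$$G\ge\frac1{135}\sqrt{\frac{T\ln K}{R}}.$$

*VB-Hedge with delay $d$ has regret at most $R$ and satisfies*

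$$G\le C\ln K\sqrt{\frac TR}.$$

Up to constants, this range contains every attainable and nontrivial regret. Indeed, take $\lfloor\log_2K\rfloor$ blocks of $d+1$ rounds, each with one fair bit as its common outcome, and let the specialists enumerate the bit strings. Every policy then has regret at least $\frac14\min\{T,(d+1)\lfloor\log_2K\rfloor\}$.

Amplification already occurs with two specialists of the kinds used in FARR-SC. Let *audit* forecast $1/2$, and let *feedback* forecast the mean post-cap score. Write $\theta_t$ for the conditional mean of $y_t$ given the clean history and the current clean batch.

**Theorem 2 (Selection breaks linear strategic-mass dependence).** *Let $0<64R\le E\le T/9$. There are an i.i.d. clean stream and an attack that only adds reports, with $\varepsilon_t\le1/2$ and $\mathbb E\sum_t\varepsilon_t\le E$, for which the following holds. The clean and attacked predictions of every policy with regret at most $R$ satisfy*

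$$\mathbb E\sum_t|\hat z^0_t-\theta_t|\le\tfrac18\sqrt{TE},\qquad \mathbb E\sum_t|\hat z^a_t-\theta_t|\ge\tfrac38\sqrt{TE}.$$

*The attacked feedback specialist has expected cumulative absolute error $E/2$.*

The attack praises only entities that fail and disparages only entities that succeed, as in the threat model of Anonymous (2027).

**Theorem 3 (Displacement at every budget).** *Assume the hypothesis of Theorem 1, and let $0<E\le T/9$. Every policy with regret at most $R$ satisfies*

$$D(E)\ge\frac1{64}\min\Big\{E\sqrt{T/R},\ \sqrt{TE}\Big\}.$$

*Simultaneously for all such $E$, VB-Hedge satisfies*

$$D(E)\le C\min\Big\{E\ln K\sqrt{T/R},\ \sqrt{TE\ln K}\,\ln^{3/2}\!\Big(e+\frac{E\ln K}{R}\Big)\Big\}.$$

**Proposition 1 (Gain of Hedge).** *Let $K=2$ and $d=0$. Hedge with a uniform prior and a predetermined rate $\alpha_t$ in round $t$ has $G\ge\frac14\sum_{t=2}^T\alpha_t$. If the rate is constant and the regret is at most $R<T/14$, then $G\ge(T-1)/(56R)$.*

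FARR-SC floors its rate at $0.02$. With two fully supported, equally weighted specialists and unit validation confidence, its selector therefore has gain at least $(T-1)/200$.

## 5 RELATED WORK

Corruption-robust prediction with expert advice is the closest problem. Amir et al. (2020) and Ito (2021) bound pseudo-regret in corrupted stochastic environments, and our summed sup-norm budget follows that line. Van der Hoeven et al. (2022) use a negative variance term to absorb corrupted gradients. The influence limiter of Resnick & Sami (2007) bounds the loss caused by Sybil raters. These results control loss. They do not give a Lipschitz bound on the distance between clean and attacked predictions.

Stability has mainly served as a tool for proving regret bounds (Ross & Bagnell, 2011; Saha et al., 2012; Abernethy et al., 2019). Sakaue & Yoshida (2026) derive random-order regret from offline average sensitivity, and Kumabe & Yoshida (2023) study Lipschitz constants of offline algorithms. Gain instead sums the effect of an input over all later outputs. We know of no earlier determination of its trade-off with regret.

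Several ingredients are borrowed. Constant regret for squared loss goes back to Vovk (1990), and the surplus from curvature is exploited by Audibert (2007) and van der Hoeven et al. (2022). Variance-driven rates and monotonicity of the mix loss appear in Cesa-Bianchi et al. (2007) and de Rooij et al. (2014). Koolen & van Erven (2015) mix over rates. Our many-specialist lower bound combines the differentiation step of fingerprinting arguments (Dwork et al., 2015; Portella & Harvey, 2024) with the idea of bounding a Lipschitz map through its averaged derivative (Lindenstrauss, 1964).

## 6 LIMITATIONS

*Many specialists.* The frontier is tight in $T$ and $R$, but a factor $\sqrt{\ln K}$ remains between the bounds. *Scope.* Policies see only forecasts and outcomes. We do not model source identities, support gates, or the separate memory in learned source credit. *Metric.* The amplified quantities are displacement and absolute error. An attack on forecasts raises the squared-loss regret bound against clean specialists by only $2E$. *Attacker.* The attack in Theorem 2 knows the current outcome.

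## 7 CONCLUSION

Caps make the error of a fixed specialist linear in strategic mass. Learning which specialist to follow, with regret $R$, multiplies the worst-case effect by order $\sqrt{T/R}$. For any fixed number of specialists, VB-Hedge achieves this factor and no policy improves on it by more than a constant.

## REFERENCES

J. Abernethy, Y. H. Jung, C. Lee, A. McMillan, and A. Tewari. Online learning via the differential privacy lens. *NeurIPS*, 2019.

I. Amir, I. Attias, T. Koren, R. Livni, and Y. Mansour. Prediction with corrupted expert advice. *NeurIPS*, 2020.

Anonymous. Robust AI-agent reputation via delayed-validation online learning. Submission to *ICLR*, 2027.

J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NeurIPS*, 2007.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

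S. de Rooij, T. van Erven, P. Grünwald, and W. Koolen. Follow the leader if you can, hedge if you must. *JMLR*, 15, 2014.

C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

S. Ito. On optimal robustness to adversarial corruption in online decision problems. *NeurIPS*, 2021.

W. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. *COLT*, 2015.

J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*, 31, 1979.

S. Kumabe and Y. Yoshida. Lipschitz continuous algorithms for graph problems. *FOCS*, 2023.

J. Lindenstrauss. On nonlinear projections in Banach spaces. *Michigan Mathematical Journal*, 11, 1964.

V. S. Portella and N. Harvey. Lower bounds for private estimation of Gaussian covariance matrices under all reasonable parameter regimes. Preprint, 2024.

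P. Resnick and R. Sami. The influence limiter: Provably manipulation-resistant recommender systems. *RecSys*, 2007.

S. Ross and J. A. Bagnell. Stability conditions for online learnability. arXiv:1108.3154, 2011.

A. Saha, P. Jain, and A. Tewari. The interplay between stability and regret in online learning. arXiv:1211.6158, 2012.

S. Sakaue and Y. Yoshida. From average sensitivity to small-loss regret bounds under random-order model. arXiv:2602.09457, 2026.

D. van der Hoeven, N. Zhivotovskiy, and N. Cesa-Bianchi. A regret-variance trade-off in online learning. arXiv:2206.02656, 2022.

V. Vovk. Aggregating strategies. *COLT*, 1990.

M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 48, 2002.

## A THEORY DETAILS

Sections A.1–A.3 prove the upper bounds, taking $d=0$ until the last step. Sections A.4–A.6 prove the lower bounds. A delayed policy is also a policy with $d=0$, so the lower bounds need only treat that case.

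### A.1 TAIL MIXTURES

Let $r_n=S_{n+1}/S_n\in[1/8,1/2]$. Then $P_{n,t}=(1-r_n)p_{n,t}+r_nP_{n+1,t}$, so

$$v_{n,t}\ge r_n\,\mathbb E_{m\sim P_{n+1,t}}(z_{m,t}-\mu_{n,t})^2=r_n\big[v_{n+1,t}+(\mu_{n+1,t}-\mu_{n,t})^2\big].$$

Since $B_n=8R(n+1)/S_n$, this gives

$$U_{n+1,t}\le\frac{n+1}{n+2}\,U_{n,t},\qquad|\mu_{n+1,t}-\mu_{n,t}|\le3\sqrt{v_{n,t}}.\tag{1}$$

Thus $U_{n,t}$ is nonincreasing in $n$. It is also nondecreasing in $t$ and at most $T/(4B_n)$, because $v_{n,t}\le1/4$. It follows that $J_t(\tau)$ is finite and nondecreasing in $t$, and that $J_t(\tau)>n$ exactly when $U_{n,t}\ge\tau$.

The rounds with $U_{n,t}\le2$ form an initial segment. On it, $\sum_t v_{n,t}\le2B_n+\frac14\le\frac94B_n$. By Cauchy–Schwarz,

$$\sum_{t:\,U_{n,t}\le2}\sqrt{v_{n,t}}\le\tfrac32\sqrt{TB_n}.\tag{2}$$

### A.2 REGRET

**Lemma 1 (Variance pays for slower rates).** *If $R\ge16\ln K$, VB-Hedge has regret at most $R$.*

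*Proof.* Define

$$\Phi_{j,t}=-\frac1{\eta_j}\ln\Big(\frac1K\sum_me^{-\eta_jL_{m,t}}\Big),\qquad M_{n,t}=\frac1{S_n}\sum_{j\ge n}(S_j-S_{j+1})\Phi_{j,t}.$$

Both vanish at $t=1$. By the power-mean inequality, $\Phi_{j,t}$ is nondecreasing in $j$, so $M_{n,t}$ is nondecreasing in $n$. Also $\Phi_{j,t}\le\min_mL_{m,t}+2^{j-1}R$. Using $S_j-S_{j+1}\le S_j$ and $\sum_{j\ge n}(j+1)^{-2}\le2/(n+1)$, we get

$$M_{n,t}\le\min_mL_{m,t}+R\,2^n(n+1).\tag{3}$$

Fix $t$ and put $\ell_m=(z_{m,t}-y_t)^2$. Applying $e^a\le1+a+a^2$, valid for $|a|\le1$, to the centered losses gives

$$\mathbb E_{p_{j,t}}\ell\le\Phi_{j,t+1}-\Phi_{j,t}+\eta_j\operatorname{Var}_{p_{j,t}}(\ell).$$

The loss is 2-Lipschitz and $\eta_j\le1/8$, so the last term is at most $\frac12\operatorname{Var}_{p_{j,t}}(z_t)$. Average over $j\ge n$ with the weights defining $P_{n,t}$. The average of the component variances is at most $v_{n,t}$. Since $(\mu_{n,t}-y_t)^2=\mathbb E_{P_{n,t}}\ell-v_{n,t}$,

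$$(\mu_{n,t}-y_t)^2\le M_{n,t+1}-M_{n,t}-\tfrac12v_{n,t}.$$

Fix $\tau$, write $J_t=J_t(\tau)$, and sum this inequality with $n=J_t$. Because $M_{J_{t-1},t}\le M_{J_t,t}$, the potential differences sum to at most $M_{J_T,T+1}$. By (3), the regret of the predictions $\mu_{J_t,t}$ is at most

$$R\,2^{J_T}(J_T+1)-\tfrac12\sum_tv_{J_t,t}.\tag{4}$$

If $J_T=0$, this is at most $R$. Otherwise write $J_T=n+1$. Let $b$ be the first round with $U_{n,b}\ge\tau$. Let $a\le b$ be the first round with $U_{n-1,a}\ge\tau$, taking $a=1$ if $n=0$. Then $J_t=n$ for $a\le t<b$.

For $n\ge1$, (1) gives $U_{n,a-1}\le\frac n{n+1}\tau$, and hence $B_nU_{n,a}\le\frac n{n+1}\tau B_n+\frac14$. The last bound is trivial for $n=0$. Therefore

$$\sum_{a\le t<b}v_{n,t}=B_n(U_{n,b}-U_{n,a})\ge\frac{B_n}{n+1}-\frac14 .$$

So (4) is at most $R2^{n+1}(n+2)-R2^{n+2}(n+1)^2+\frac18\le\frac18\le R$. Averaging over $\tau$ preserves the bound, by convexity of the loss. □

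### A.3 DISPLACEMENT

**Lemma 2 (Displacement by levels).** *For every integer $N\ge0$, VB-Hedge satisfies*

$$D(E)\le E+9\sqrt T\sum_{n<N}\sqrt{B_n}+47E\sqrt T\sum_{n\ge N}\eta_n\sqrt{B_n}.$$

*Proof.* Let $q(u)=\min\{1,(u-1)_+\}$. The set $\{\tau\in[1,2]:J_t(\tau)>n\}$ has measure $q(U_{n,t})$. Define

$$\hat z_t^{N}=\int_1^2\mu_{\max\{N,J_t(\tau)\},t}\,d\tau=\mu_{N,t}+\sum_{n\ge N}q(U_{n,t})(\mu_{n+1,t}-\mu_{n,t}).$$

Terms with $B_n\ge T$ vanish, and $N=0$ gives $\hat z_t$. We can also write $\hat z_t^N=\sum_{n\ge N}\pi_{n,t}\mu_{n,t}$, where $\pi_{\cdot,t}$ is a probability vector and $\pi_{n,t}=0$ whenever $U_{n,t}>2$. On every trace, (1) and (2) give

$$\sum_t|\hat z_t-\hat z_t^N|\le\sum_{n<N}\sum_t(1-q(U_{n,t}))\,|\mu_{n+1,t}-\mu_{n,t}|\le\tfrac92\sqrt T\sum_{n<N}\sqrt{B_n}.\tag{5}$$

It remains to bound the gain of $\hat z^N$. Take two traces at distance $\epsilon$ that differ only in round $s$. Interpolate linearly between them over $[0,1]$, and denote derivatives by dots. Predictions before round $s$ do not change. The weights in round $s$ do not change either, so $\hat z_s^N$ moves by at most $\epsilon$. Also $|\dot v_{n,s}|\le2\epsilon\sqrt{v_{n,s}}\le\epsilon$.

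For $t>s$, the forecasts are fixed and $|\dot L_{m,t}|\le2\epsilon$. Hence $|\dot p_{j,t}(m)|\le4\eta_j\epsilon\,p_{j,t}(m)$. The differentiated series for $P_{n,t}$ converges uniformly, so $|\dot P_{n,t}(m)|\le4\eta_n\epsilon\,P_{n,t}(m)$. Since $\sum_m\dot P_{n,t}(m)=0$,

$$|\dot\mu_{n,t}|=\Big|\sum_m\dot P_{n,t}(m)(z_{m,t}-\mu_{n,t})\Big|\le4\eta_n\epsilon\sqrt{v_{n,t}},$$

$$|\dot v_{n,t}|=\Big|\sum_m\dot P_{n,t}(m)(z_{m,t}-\mu_{n,t})^2\Big|\le4\eta_n\epsilon\,v_{n,t}.$$

Whenever $U_{n,t}\le2$, these bounds and $\eta_nB_n\ge1$ give

$$|\dot U_{n,t}|\le4\eta_n\epsilon\,U_{n,t}+\epsilon/B_n\le9\eta_n\epsilon .$$

The function $q$ is 1-Lipschitz and constant above 2. So $\hat z_t^N$ is Lipschitz along the segment, and almost everywhere its derivative has magnitude at most

$$\sum_{n\ge N:\,U_{n,t}\le2}\Big(|\dot\mu_{n,t}|+|\dot U_{n,t}|\,|\mu_{n+1,t}-\mu_{n,t}|\Big)\le31\epsilon\sum_{n\ge N:\,U_{n,t}\le2}\eta_n\sqrt{v_{n,t}}.$$

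Sum over $t$, apply (2), and integrate along the segment. The total change in $\hat z^N$ is at most $\epsilon\,(1+47\sqrt T\sum_{n\ge N}\eta_n\sqrt{B_n})$. Changing one round at a time extends this to arbitrary pairs of traces. Adding (5) for each of the two traces proves the lemma. □

*Proof of the upper bounds in Theorems 1 and 3.* Put $u=E\ln K/R$. Substituting $B_n$ and $\eta_n$ into Lemma 2 gives

$$D(E)\le E+C\sqrt{TR}\,(N+1)^{3/2}\big(2^{N/2}\mathbf 1_{N\ge1}+u\,2^{-N/2}\big).\tag{6}$$

With delay $d$, each copy receives its previous outcome before its next round. Its target is $R/(d+1)\ge16\ln K$, so Lemma 1 bounds total regret by $R$. Each copy has at most $2T/(d+1)$ rounds, and the perturbations of the copies sum to at most $E$. Summing (6) over copies with a common $N$ gives (6) again, with $C$ multiplied by $\sqrt2$.

Taking $N=0$ yields $D(E)\le CE\ln K\sqrt{T/R}$. This is the gain bound and the first bound of Theorem 3. If $u\le1$, it implies the second bound, since $u\le\sqrt u$. If $u>1$, take $N=\lceil\log_2u\rceil$ and use $E\le\sqrt{TE}$. □

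### A.4 THE AUDIT–FEEDBACK ATTACK

We use the following standard identity. Let $b_t$ be the conditional mean of $y_t$ given information that determines a prediction $a_t$. Then

$$\mathbb E(a_t-y_t)^2=\mathbb E(a_t-b_t)^2+\mathbb E(b_t-y_t)^2.\tag{7}$$

In particular, if one specialist always forecasts $b_t$, then regret at most $R$ and Cauchy–Schwarz give $\mathbb E\sum_t|\hat z_t-b_t|\le\sqrt{TR}$.

*Proof of Theorem 2.* Let $\delta=\frac12\sqrt{E/T}\le\frac16$. Independently in each round, draw a uniform sign $\sigma_t$, set $\theta_t=\frac12+\delta\sigma_t$, and draw $y_t\sim\mathrm{Bernoulli}(\theta_t)$. The clean batch has scores in $\{0,1\}$ with weighted mean $\theta_t$. All weights are small enough that no cap binds. Feedback forecasts $\theta_t$, so the policy's expected clean error is at most $\sqrt{TR}\le\frac18\sqrt{TE}$.

Given $y_t$, the event $\sigma_t=2y_t-1$ has probability $\frac12+\delta$. On this event the attacker acts with probability $2\delta/(1+2\delta)$. It adds reports with score $1-y_t$ and normalized mass

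$$\varepsilon_t=\frac{4\delta}{1+2\delta}\le\frac12,$$

which changes the batch mean to $\frac12-\delta\sigma_t$. Each round is attacked with probability $\delta$. Hence $\mathbb E\sum_t\varepsilon_t\le4\delta^2T=E$, and the attacked feedback specialist has expected error $2\delta^2T=E/2$.

Given $y_t$, the attacked sign equals $2y_t-1$ with probability exactly $\frac12$. So $y_t$ is a fair bit independent of everything the attacked policy has seen, and audit forecasts its conditional mean. Thus $\mathbb E\sum_t|\hat z_t^a-\frac12|\le\sqrt{TR}$, and

$$\mathbb E\sum_t|\hat z_t^a-\theta_t|\ge\delta T-\sqrt{TR}\ge\tfrac38\sqrt{TE}.\qquad\square$$

*Proof of the lower bound in Theorem 3.* Subdividing the segment between two traces shows that $D(X)\le(1+X/E)D(E)$ for all $X\ge0$. Apply Theorem 2 with budget $E'=\max\{E,64R\}\le T/9$, duplicating audit if $K>2$. The two random traces have expected distance at most $E'$. Their predictions have expected total difference at least $\frac14\sqrt{TE'}$. Hence

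$$\tfrac14\sqrt{TE'}\le(1+E'/E)\,D(E)\le(2E'/E)\,D(E).$$

So $D(E)\ge\frac18E\sqrt{T/E'}$, which implies the claim. □

### A.5 THE MANY-SPECIALIST LOWER BOUND

We use Grothendieck's inequality, whose real constant is below 2 (Krivine, 1979). It states that if a real matrix $A$ satisfies $\|Ag\|_1\le G\|g\|_\infty$ for all $g$, then all Euclidean vectors $w_t,u_m$ satisfy

$$\sum_{t,m}A_{t,m}\langle w_t,u_m\rangle\le2G\max_t|w_t|\max_m|u_m|.\tag{8}$$

*Proof of the lower bound in Theorem 1.* Assume $G<\infty$. Rescale forecasts, outcomes, and predictions to $[-1,1]$. The gain is unchanged and the regret is at most $4R$.

**Smoothing.** Extend the policy to real forecasts by clipping them to $[-1,1]$. Convolve it, in the forecasts only, with a smooth density supported on $[-h,h]^{KT}$. The resulting policy is smooth in the forecasts and has gain at most $G$ in them. Its predictions differ from the original ones by at most $GTh$ in total. For small $h$, its regret is therefore at most $4R+4GTh\le\frac92R$. We work with this policy.

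**Instances.** Let $k=\max\{1,\lfloor\log_9K\rfloor\}$ and $\rho=8\sqrt{R/T}\le\frac14$. Choose $\beta_1,\dots,\beta_K$ on the sphere of radius $\rho$ in $\mathbb R^k$ so that they form a $\rho/4$-net of it. The volume bound shows that $9^k$ points suffice, and two suffice when $k=1$.

Draw independent uniform signs $y_t$ and vectors $\xi_t\sim N(0,I_k)$. For a parameter $\beta\in\mathbb R^k$, set

$$X_t=\xi_t+y_t\beta,\qquad z_{m,t}=\tanh\langle\beta_m,X_t\rangle .$$

By Bayes' rule, the conditional mean of $y_t$ given $X_t$ and the past is $b_t=\tanh\langle\beta,X_t\rangle$. Define

$$w_t=\sqrt k\,\frac{\xi_t}{|\xi_t|},\qquad f(\beta)=\mathbb E\sum_t\hat z_tw_t\in\mathbb R^k .$$

The integrand has bounded continuous derivatives in $\beta$. So $f$ is $C^1$, and we may differentiate under the expectation.

**Low regret forces outward flux.** Let $|\beta|=\rho$ and $\nu=\beta/\rho$, and choose $m$ with $|\beta_m-\beta|\le\rho/4$. Since $\tanh$ is 1-Lipschitz,

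$$\mathbb E(z_{m,t}-b_t)^2\le|\beta_m-\beta|^2(1+\rho^2)\le\tfrac{17}{256}\rho^2 .$$

By (7) and $\frac92R=\frac{18}{256}T\rho^2$,

$$\mathbb E\sum_t(\hat z_t-b_t)^2\le\tfrac{35}{256}T\rho^2\le T\big(\tfrac38\rho\big)^2.\tag{9}$$

Put $a_t=\langle\beta,X_t\rangle=\rho\langle\nu,\xi_t\rangle+\rho^2y_t$. Rotational symmetry gives $\mathbb E\langle w_t,\nu\rangle^2=1$. Together with $|\xi_t|\ge\|\xi_t\|_1/\sqrt k$, it also gives

$$\mathbb E\,a_t\langle w_t,\nu\rangle=\rho\,\mathbb E|\xi_t|/\sqrt k\ge\rho\sqrt{2/\pi}.$$

We have $|\tanh a-a|\le|a|^3/3$ and $(\mathbb Ea_t^6)^{1/6}\le\rho(15^{1/6}+\rho)\le2\rho$. By Cauchy–Schwarz,

$$\mathbb E\,b_t\langle w_t,\nu\rangle\ge\rho\sqrt{2/\pi}-\tfrac83\rho^3\ge\tfrac58\rho .$$

Combining this with (9) and Cauchy–Schwarz yields $\langle f(\beta),\nu\rangle\ge(\frac58-\frac38)T\rho=T\rho/4$ on the whole sphere. The ball has surface-to-volume ratio $k/\rho$. By the divergence theorem, some $\beta$ in the ball satisfies

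$$\operatorname{div}f(\beta)\ge kT/4.\tag{10}$$

**Low gain limits divergence.** For each round $s$, let $A^s_{t,m}=\partial\hat z_t/\partial z_{m,s}$. The gain bound implies $\|A^sg\|_1\le G\|g\|_\infty$. Let

$$u_{m,s}=\nabla_\beta z_{m,s}=y_s(1-z_{m,s}^2)\,\beta_m,$$

so that $|u_{m,s}|\le\rho$. Apply the chain rule, and then (8) to each realization and each $s$:

$$\operatorname{div}f(\beta)=\mathbb E\sum_s\sum_{t,m}A^s_{t,m}\langle w_t,u_{m,s}\rangle\le2TG\rho\sqrt k .$$

With (10), this gives $G\ge\sqrt k/(8\rho)=\frac1{64}\sqrt{kT/R}$. Finally, $k\ge\ln K/(2\ln9)$ and $64\sqrt{2\ln9}<135$. □

### A.6 HEDGE

*Proof of Proposition 1.* Let $z_1=(\frac12,\frac12)$ and $y_1=0$. In all later rounds let $z_t=(0,1)$ and $y_t=\frac12$. (Anonymous (2027) uses this tied pair to study mixture comparators.) Raising $z_{2,1}$ by $\epsilon$ creates a permanent ledger gap of $\epsilon+\epsilon^2$. Each later prediction moves from $\frac12$ to $1/(1+e^{\alpha_t(\epsilon+\epsilon^2)})$. Dividing the total change by $\epsilon$ and letting $\epsilon\to0$ proves the first claim.

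For a constant rate $\alpha$, take $z_t=(0,1)$ and $y_t=0$ throughout. Each round with $\alpha(t-1)\le1$ contributes regret at least $(1+e)^{-2}>\frac1{14}$. Thus $R\ge\frac1{14}\min\{T,1/\alpha\}$. If $R<T/14$, this forces $\alpha\ge1/(14R)$, and the second claim follows from the first. □

## B ALGORITHM DETAILS

For a known horizon, let $H=\lceil\log_2T\rceil$ and replace $p_{j,t}$ by the uniform distribution for all $j\ge H$. The proofs remain valid if, for these $j$, we define $\Phi_{j,t}=K^{-1}\sum_mL_{m,t}$. This potential dominates the earlier ones, is at most $\min_mL_{m,t}+2^{j-1}R$, and has increment exactly $\mathbb E_{p_{j,t}}\ell$. Moreover $\dot p_{j,t}=0$. The resulting update takes $O(K\log T)$ operations per round.

**Algorithm 1** One round of VB-Hedge

Require: ledger $(L_m)$ and usages $(U_n)_{n<H}$, initially zero

1. Set $P_H$ to the uniform distribution.
2. For $n=H-1,\dots,0$, set $p_n(m)\propto e^{-\eta_nL_m}$ and $P_n\leftarrow(1-r_n)p_n+r_nP_{n+1}$.
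3. Observe $z_t$ and compute its mean $\mu_n$ and variance $v_n$ under each $P_n$.
4. Predict $\hat z_t=\mu_0+\sum_{n<H}q(U_n)(\mu_{n+1}-\mu_n)$.
5. When $y_t$ matures, set $L_m\leftarrow L_m+(z_{m,t}-y_t)^2$ and $U_n\leftarrow U_n+v_n/B_n$.
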